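# Minimax L^p risk without logarithmic gaps for regression with arbitrary correlation and linear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to constant factors, the minimax $L^p$ risk over a Besov ball $\mathcal B^s_{\pi,r}$ in every linear model with Gaussian errors of known covariance, for $1<p,\pi,r<\infty$ and $s>(1/\pi-1/p)_+$. No relation between the covariance, the operator and the wavelet basis is assumed, and the constants depend only on $p,\pi,r$. The risk is equivalent to the error of a deterministic recovery problem. It is also equivalent to the largest mean $L^p$ norm of a random element of the ball whose image is sub-Gaussian relative to the noise. A convex estimator attains this order; its test functions are obtained by an existence argument. The result extends to compact targets between UMD spaces, and to sub-Gaussian errors whose translates have quadratically bounded Kullback–Leibler divergence. For general targets it fails when the class is an $\ell_1$ or $\ell_\infty$ ball, or when the loss is an $\ell_\infty$ norm.

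**Key words and phrases:** Besov classes, correlated data, decoupling, inverse problems, linear processes, long range dependence, $L^p$ loss, minimax risk, optimal recovery, UMD spaces, vaguelettes.

## 1 Introduction

Minimax rates under correlated noise are usually found by diagonalisation. One looks for a basis which describes the smoothness class and the loss, and in which the noise is nearly uncorrelated. Wavelets do this for fractional Gaussian noise (Wang (1996), Johnstone (1999)). The wavelet–vaguelette decomposition does it for homogeneous operators (Donoho (1995), Johnstone and Paul (2014)).

Kulik and Raimondo (2009) used this route to obtain $L^p$ upper bounds under long range dependence, with a dense and a sparse phase. They argued for near optimality through an analogy with inverse problems. The analogy raises a broader question. Which feature of the errors and of the operator determines the $L^p$ risk, and what replaces vaguelettes when no basis diagonalises the problem?

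Several cases are understood.

- For one linear functional, Donoho (1994) showed that the risk is equivalent to the error of recovery under bounded deterministic noise.
- For global losses in white noise, Donoho, Johnstone, Kerkyacharian and Picard (1995) obtained such a reduction over Besov classes, with a logarithmic loss.
- Neykov (2023) found the risk up to constants for every bounded convex class, when the loss is the Euclidean norm in which the noise is white.
- For arbitrary operators, Juditsky and Nemirovski (2018, 2020) proved that linear and polyhedral estimators are minimax up to logarithms when the class and the dual ball of the loss are spectratopes. For $\ell_\pi$ balls and $\ell_p$ losses this covers $p\le2\le\pi$, which excludes the sparse phase.

Here we treat all $1<p,\pi,r<\infty$, all Gaussian covariances and all linear observation schemes, with no logarithmic loss. We show that there is always a finite system of linear statistics which plays the part of the vaguelettes. Fitting the $i$th statistic with tolerance proportional to $\sqrt{\log(i+1)}$ is minimax up to a constant.

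The main work is the lower bound. Duality produces a sub-Gaussian prior, but such a prior need not be hard to estimate, because its fine structure may reveal its coarse structure. We split the prior into levels measured in mutual information, make the levels independent by martingale decoupling, and add up their difficulties. These last two steps use the geometry of $L^p$ and of Besov spaces. Examples show that some such hypothesis is necessary.

Section 2 describes the model. Section 3 states the results and relates them to the elbow in the rates. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Linear observations with correlated errors

Let $\mathcal E$ and $\mathcal X$ be real separable Banach spaces. Let $\mathcal F$ be the closed unit ball of $\mathcal E$, and let $T:\mathcal E\to\mathcal X$ be a compact linear operator. We write $\|\cdot\|$ for the norm of $\mathcal X$. We observe

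$$Y_i=(Kf)_i+\varepsilon\,\xi_i,\qquad i\in I. \tag{2.1}$$

Here $I$ is finite or countable, each $f\mapsto(Kf)_i$ is a continuous linear functional on $\mathcal E$, and the law of $\xi$ does not depend on $f$. The operator $K$, the level $\varepsilon>0$ and the law of $\xi$ are known. The minimax risk is

$$R(\varepsilon)=\inf_{F}\sup_{f\in\mathcal F}\mathrm E\|F(Y)-Tf\|.$$

Fixed-design regression corresponds to $(Kf)_i=f(t_i)$. The model $dY_t=f(t)dt+\varepsilon\,dB_H(t)$ is obtained by recording $Y_t$ at rational $t$. Its indirect versions are included in the same way.

### 2.2 Error distributions

Let $\Sigma$ be a positive semidefinite matrix indexed by $I$, possibly singular. For finitely supported $u\in\mathbb R^I$ and any $h\in\mathbb R^I$, put

$$\sigma(u)^2=u^\top\Sigma u,\qquad |h|_\Sigma=\sup\{u\cdot h:\sigma(u)\le1\}\in[0,\infty].$$

The letter $u$ always denotes a finitely supported vector. We assume that, for some $\kappa\ge1$ and all $u,h$,

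$$\mathrm E\exp(u\cdot\xi)\le\exp\{\kappa^2\sigma(u)^2/2\}, \tag{A1}$$

$$\mathrm{KL}\big(\mathcal L(\xi+h)\,\|\,\mathcal L(\xi)\big)\le\kappa^2|h|_\Sigma^2/2. \tag{A2}$$

Every centred Gaussian sequence with covariance $\Sigma$ satisfies both conditions with $\kappa=1$. The second is then the Cameron–Martin formula.

### 2.3 Besov classes and UMD spaces

Write $\beta_{j,k}$ for the periodised Meyer wavelet coefficients of a function on $[0,1]$. We equip $\mathcal B^s_{\pi,r}$ with the norm

$$\Big(\sum_j2^{j(s+1/2-1/\pi)r}\Big(\sum_k|\beta_{j,k}|^\pi\Big)^{r/\pi}\Big)^{1/r}.$$

Its embedding in $L^p$ is compact when $s>(1/\pi-1/p)_+$.

A Banach space is **UMD** if changing the signs of the differences of a martingale changes its $L^2$ norm by at most a fixed factor. The spaces $L^p$ and $\ell_r(\ell_\pi)$ are UMD for $1<p,\pi,r<\infty$, and so are their closed subspaces. Hence $\mathcal B^s_{\pi,r}$ is UMD, with constants depending only on $\pi,r$. See Hytönen, van Neerven, Veraar and Weis (2016, Chapter 4).

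### 2.4 The estimator

A **test system** is a finite list $U=(u_1,\dots,u_m)$ with $\sigma(u_i)\le1$ for all $i$. It defines the seminorm

$$|y|_U=\max_{i\le m}\frac{|u_i\cdot y|}{\sqrt{\log(i+1)}}.$$

We estimate $Tf$ by $T\hat f_U$, where $\hat f_U$ is a measurable minimiser over $g\in\mathcal E$ of

$$\|g\|_{\mathcal E}+\varepsilon^{-1}|Y-Kg|_U. \tag{2.2}$$

A minimiser exists when $\mathcal E$ is UMD, since $\mathcal E$ is then reflexive.

This is a penalised form, with unequal tolerances, of the polyhedral estimator of Juditsky and Nemirovski (2020). Suppose the $u_i$ are vaguelettes, so that the $u_i\cdot Kg$ are multiples of distinct wavelet coefficients. Then minimising the Besov norm under a bound on $|Y-Kg|_U$ is soft thresholding.

## 3 Minimax risk under arbitrary correlation

### 3.1 An optimal recovery approach

**Recovery error.** Define

$$\Omega_U(\varepsilon)=\sup\{\|Tg\|:g\in\mathcal F,\ |Kg|_U\le\varepsilon\},\qquad \Omega(\varepsilon)=\inf_U\Omega_U(\varepsilon). \tag{3.1}$$

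Up to a factor 2, $\Omega_U(\varepsilon)$ is the worst-case error of recovering $Tf$ from a deterministic perturbation of $Kf$ of $|\cdot|_U$-size at most $\varepsilon$.

**Sub-Gaussian priors.** Call a symmetric, finitely valued random element $\theta$ of $\mathcal F$ **admissible** if

$$\mathrm E\exp(u\cdot K\theta/\varepsilon)\le2\exp\{\sigma(u)^2/2\}\quad\text{for all }u. \tag{3.2}$$

Put

$$\Phi(\varepsilon)=\sup\{\mathrm E\|T\theta\|:\theta\text{ admissible}\}. \tag{3.3}$$

Both $\Omega$ and $\Phi$ involve the errors only through $\Sigma$.

### 3.2 Results over Besov classes

**Theorem 3.1** *Let $1<p,\pi,r<\infty$ and $s>(1/\pi-1/p)_+$. Let $\mathcal F$ be the unit ball of $\mathcal B^s_{\pi,r}$ and $T$ its embedding in $L^p$. In any model (2.1) with centred Gaussian errors of covariance $\Sigma$, and for every $\varepsilon>0$,*

$$\inf_{\hat f}\sup_{f\in\mathcal F}\mathrm E\|\hat f-f\|_p^p\ \asymp\ \Omega(\varepsilon)^p\ \asymp\ \Phi(\varepsilon)^p. \tag{3.4}$$

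*The implied constants depend only on $p,\pi,r$. If $\Omega(\varepsilon)>0$, this order is attained by (2.2) for any $U$ with $\Omega_U(\varepsilon)\le2\Omega(\varepsilon)$.*

**Remark 3.1** The constants do not depend on the number of observations, the design, $K$, $\Sigma$, $\varepsilon$ or $s$. Stationarity is not assumed. For point observations, the continuity required in (2.1) holds when $s>1/\pi$.

**Remark 3.2** Every test system gives an upper bound, every admissible $\theta$ gives a lower bound, and the two can always be matched. The lower bound needs no packing set or likelihood calculation. It is enough to check (3.2).

### 3.3 Results in UMD spaces and for non-Gaussian errors

Let $\beta_{\mathcal E}\ge1$ be the decoupling constant of $\mathcal E$ in (4.1) below, with $q=4$.

**Theorem 3.2** *Let $\mathcal E$ and $\mathcal X$ be separable UMD spaces, let $T$ be compact, and assume (A1) and (A2). There are a universal constant $C$ and a constant $c_{\mathcal X}>0$, depending only on $\mathcal X$, such that for all $\varepsilon>0$,*

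$$C^{-1}\Phi(\varepsilon)\le\Omega(\varepsilon)\le C\Phi(\varepsilon),\qquad \frac{c_{\mathcal X}}{\kappa\beta_{\mathcal E}}\,\Omega(\varepsilon)\le R(\varepsilon)\le C\kappa\,\Omega(\varepsilon). \tag{3.5}$$

*Moreover, for every test system $U$, every $f\in\mathcal E$ and every $x>0$,*

$$\Pr\Big(\|T\hat f_U-Tf\|>2\Omega_U(\varepsilon)\big(\|f\|_{\mathcal E}+\kappa x\big)\Big)\le12e^{-x^2/3}. \tag{3.6}$$

**Remark 3.3** Consider a linear process $\xi_i=\sum_ma_{i,m}\zeta_m$ with square summable rows and i.i.d. standardised innovations. Suppose that, for all real $t$,

$$\mathrm Ee^{t\zeta}\le e^{\kappa^2t^2/2},\qquad \mathrm{KL}(\mathcal L(\zeta+t)\|\mathcal L(\zeta))\le\kappa^2t^2/2.$$

This holds, for instance, when $\zeta$ has density $e^{-V}$ with $V''$ bounded above and away from zero.

With $\Sigma=aa^\top$, condition (A1) is immediate. If $|h|_\Sigma<\infty$, then $h=av$ for some $v$ with $|v|_2=|h|_\Sigma$, and (A2) follows by data processing. Thus the risk has the same order as under Gaussian errors with the same covariance, whatever the strength of the dependence. The upper bounds use only (A1).

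**Remark 3.4** One estimator serves $M$ different losses on the same class. Interleaving their test systems multiplies each $\Omega_U$ by at most $(1+\log_2M)^{1/2}$.

Neither UMD hypothesis can simply be dropped.

**Proposition 3.3** *Among finite-dimensional Gaussian models (2.1) with general linear targets $T$, the ratio $\Phi(1)/R(1)$ is unbounded in each of the following cases:*

*(a) $\mathcal E$ is Euclidean and $\mathcal X$ is an $\ell_\infty$ space;*

*(b) $\mathcal E$ is an $\ell_1$ space and $\mathcal X$ is Euclidean;*

*(c) $\mathcal E$ is an $\ell_\infty$ space and $\mathcal X$ is Euclidean.*

### 3.4 Connection with the elbow

We illustrate Remark 3.2 on familiar rates. Take the setting of Theorem 3.1 with $s>1/\pi$, and suppose that

$$|Kg|_\Sigma^2\le C\sum_{j,k}2^{-2j\nu}\beta_{j,k}^2,\qquad b:=\nu+\tfrac12>0.$$

Fractional Gaussian noise with long range dependence parameter $\alpha$ has $b=\alpha/2$ and $\varepsilon=n^{-\alpha/2}$. For small $c>0$, the following two priors are admissible.

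**Dense prior.** Choose $j$ with $\varepsilon2^{j(s+b)}\asymp1$. Give all coefficients of level $j$ independent values $\pm c\varepsilon2^{j\nu}$. This yields

$$R(\varepsilon)\gtrsim\varepsilon^{s/(s+b)}.$$

**Sparse prior.** Choose $j$ with $\varepsilon\sqrt j\,2^{j(s-1/\pi+b)}\asymp1$. Give one uniformly chosen coefficient of level $j$ the value $\pm c\varepsilon\sqrt j\,2^{j\nu}$. Condition (3.2) follows from

$$2^{-j}\sum_k\cosh(\sqrt j\,z_k)\le1+2^{-j}\cosh(\sqrt j\,|z|_2)\le2e^{|z|_2^2/2}.$$

This yields

$$R(\varepsilon)\gtrsim\big(\varepsilon\sqrt{\log(1/\varepsilon)}\big)^{(s-1/\pi+1/p)/(s-1/\pi+b)}.$$

The exponents cross at $s=b(p/\pi-1)$. For $b=\alpha/2$ they are those of Kulik and Raimondo (2009). So the two phases come from two priors competing in the single problem (3.3). Under other correlations, other priors may win, and Theorem 3.1 says that (3.3) still gives the risk.

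**Epilogue.** The test systems depend on $\Sigma$, $K$, $\varepsilon$, the class and the loss. We do not bound their size or give an algorithm for finding them, and we make no claim of adaptation to $s$ or $\Sigma$. The case $p=1$ is not treated. Proposition 3.3 uses general targets, so it does not decide the endpoint indices for the Besov embedding itself.

## References

Asadi, A. R., Abbe, E. and Verdú, S. (2018). Chaining mutual information and tightening generalization bounds. *Advances in Neural Information Processing Systems* **31**.

Dadush, D., Garg, S., Lovett, S. and Nikolov, A. (2019). Towards a constructive version of Banaszczyk's vector balancing theorem. *Theory of Computing* **15**, article 15.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22**, 238–270.

Donoho, D. L. (1995). Nonlinear solution of linear inverse problems by wavelet-vaguelette decomposition. *Appl. Comput. Harmon. Anal.* **2**, 101–126.

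Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. and Picard, D. (1995). Wavelet shrinkage: asymptopia? *J. Roy. Statist. Soc. Ser. B* **57**, 301–369.

Hytönen, T., van Neerven, J., Veraar, M. and Weis, L. (2016). *Analysis in Banach Spaces, Volume I*. Springer.

Johnstone, I. M. (1999). Wavelet shrinkage for correlated data and inverse problems: adaptivity results. *Statist. Sinica* **9**, 51–83.

Johnstone, I. M. and Paul, D. (2014). Adaptation in some linear inverse problems. *Stat* **3**, 187–199. arXiv:1310.7149.

Juditsky, A. and Nemirovski, A. (2018). Near-optimality of linear recovery from indirect observations. *Math. Stat. Learn.* **1**, 171–225.

Juditsky, A. and Nemirovski, A. (2020). On polyhedral estimation of signals via indirect observations. *Electron. J. Stat.* **14**, 458–502. arXiv:1803.06446.

Kulik, R. and Raimondo, M. (2009). $L^p$-wavelet regression with correlated errors and inverse problems. *Statist. Sinica* **19**, 1479–1489.

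McConnell, T. R. (1989). Decoupling and stochastic integration in UMD Banach spaces. *Probab. Math. Statist.* **10**, 283–295.

Neykov, M. (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inform. Theory* **69**, 1244–1260. arXiv:2201.07329.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5. École Polytechnique.

Talagrand, M. (1987). Regularity of Gaussian processes. *Acta Math.* **159**, 99–149.

## 4 Appendix: proofs

Replacing $K$ by $K/\varepsilon$, we take $\varepsilon=1$ and drop it from the notation. For a random element $V$ of a Banach space, write $\|V\|_{(q)}=(\mathrm E\|V\|^q)^{1/q}$. The $\eta_j$ are independent random signs, independent of everything else. Auxiliary random variables take values in standard Borel spaces, and $I(\cdot\,;\cdot)$ denotes mutual information in nats.

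### 4.1 Two borrowed theorems

**Theorem 4.1** (Talagrand (1987)) *There is a universal constant $L$ with the following property. For every seminorm $N$ on $\mathbb R^d$ there are vectors $v_1,v_2,\dots$ with $|v_i|_2\le1$ such that, for a standard Gaussian vector $\Xi$ and all $x$,*

$$N(x)\le L\,\mathrm EN(\Xi)\,\sup_i\frac{|v_i\cdot x|}{\sqrt{\log(i+1)}}.$$

This is the convex hull form of the majorizing measure theorem, applied to the polar of $\{N\le1\}$.

Two adapted sequences are **tangent** if, for every $j$, their $j$th terms have the same conditional law given the past.

**Theorem 4.2** (see Hytönen et al. (2016, Chapter 4)) *Let $\mathcal Y$ be a UMD space and $1<q<\infty$.*

*(i) $\mathcal Y$ is reflexive, $\mathcal Y^*$ is UMD, and $\mathcal Y$ has Rademacher type $\tau$ for some $\tau\in(1,2]$.*

*(ii) Martingale differences satisfy $\|\sum d_j\|_{(q)}\asymp\|\sum\eta_jd_j\|_{(q)}$.*

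*(iii) Tangent martingale difference sequences satisfy*

$$\Big\|\sum e_j\Big\|_{(q)}\le\beta\Big\|\sum d_j\Big\|_{(q)}. \tag{4.1}$$

*The constants depend only on $\mathcal Y$ and $q$.*

Part (iii) is due to McConnell (1989) and, independently, Hitczenko. We use two standard consequences. First, by symmetrisation and type $\tau$, centred i.i.d. variables satisfy

$$\Big\|\frac1m\sum_{i=1}^mV_i\Big\|_{(2)}\le Cm^{1/\tau-1}\|V_1\|_{(2)}. \tag{4.2}$$

Second, let $(v_j)$ be adapted to $(\mathcal A_j)$, and draw each $v_j'$ from $\mathcal L(v_j\mid\mathcal A_{j-1})$ using fresh randomness. Then

$$\Big\|\sum\eta_j\mathrm E(v_j\mid\mathcal A_{j-1})\Big\|_{(2)}\le\Big\|\sum\eta_jv_j'\Big\|_{(2)}\le C\Big\|\sum\eta_jv_j\Big\|_{(2)}. \tag{4.3}$$

The first inequality is Jensen's. The second holds because $(\eta_jv_j)$ and $(\eta_jv_j')$ are tangent martingale differences in the enlarged filtration. The comparison of the outer terms is the Stein–Bourgain inequality.

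### 4.2 Deviation estimate and upper bound

Suppose a random vector $\zeta$ satisfies $\mathrm Ee^{u\cdot\zeta}\le2e^{\sigma(u)^2/2}$ for all $u$. For $x\ge2$, Chernoff's inequality and a union bound give

$$\Pr(|\zeta|_U>x)\le4\sum_{i\ge1}(i+1)^{-x^2/2}\le12e^{-x^2/3}. \tag{4.4}$$

The final bound is trivial for $0<x<2$. By homogeneity, every $g\in\mathcal E$ satisfies

$$\|Tg\|\le\Omega_U\max\{\|g\|_{\mathcal E},|Kg|_U\}. \tag{4.5}$$

Comparing the values of (2.2) at $\hat f_U$ and at $f$, we obtain

$$\|\hat f_U-f\|_{\mathcal E}+|K(\hat f_U-f)|_U\le2\big(\|f\|_{\mathcal E}+|\xi|_U\big).$$

Now (4.5), together with (4.4) for $\zeta=\xi/\kappa$, gives (3.6). Hence $R\le C\kappa\Omega$. Applying (4.5) to an admissible $\theta$, and (4.4) to $K\theta$, gives $\Phi\le C\Omega$.

### 4.3 From optimal recovery to a prior

The next proof uses a minimax exchange between large convex sets and sub-Gaussian laws. This idea appears in discrepancy theory in Dadush, Garg, Lovett and Nikolov (2019).

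**Lemma 4.3** *There is a universal $C_0\ge1$ such that, whenever $0<z<\Omega/C_0$, some admissible $\theta$ satisfies $z/2\le\|T\theta\|\le z$ almost surely.*

*Proof.* The set $\mathcal S=\{g\in\mathcal F:\|Tg\|=z\}$ is nonempty because $z<\Omega$. It is weakly compact because $\mathcal E$ is reflexive and $T$ is compact. The functions

$$q_u(g)=\cosh(u\cdot Kg)\,e^{-\sigma(u)^2/2}$$

are convex and weakly continuous.

Suppose first that some probability measure $\mu$ on $\mathcal S$ has $\int q_u\,d\mu\le2$ for all $u$. Partition $\mathcal S$ into finitely many Borel sets whose images under $T$ have diameter at most $z/2$. Replace a draw from $\mu$ by the barycentre of its cell, and multiply by a random sign. By Jensen's inequality the result is admissible, and it satisfies the required bounds.

It remains to exclude the case in which no such $\mu$ exists. In that case the minimax theorem gives a finite convex combination $\sum_l\lambda_lq_{u_l}$ which exceeds 2 everywhere on $\mathcal S$.

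Restrict to the finitely many coordinates that it involves. By compactness, the strict inequality survives if $\Sigma$ is replaced by $\Sigma'=\Sigma+t\,\mathrm{Id}$ for small $t>0$. Put $x(g)=\Sigma'^{-1/2}Kg$ and $h_l=\Sigma'^{1/2}u_l$, and define

$$Q(x)=\sum_l\lambda_l\cosh(h_l\cdot x)\,e^{-|h_l|_2^2/2}.$$

Since $\mathrm EQ(\Xi)=1$, the symmetric convex set $\{Q\le2\}$ has Gaussian measure at least $1/2$. Its gauge $N$ therefore has $\mathrm EN(\Xi)\le C$, because the mean of a Gaussian seminorm is at most a universal multiple of its median. Also, $N(x(g))>1$ for $g\in\mathcal S$.

Apply Theorem 4.1 to $N$. The vectors $\Sigma'^{-1/2}v_i$ have $\sigma\le1$. By compactness, a finite initial segment $U$ of them satisfies $|Kg|_U>1/C_0$ on $\mathcal S$, with $C_0\ge1$ universal.

By scaling, $g\in\mathcal F$ and $|Kg|_U\le1$ then imply $\|Tg\|<C_0z$. So $\Omega\le C_0z$, a contradiction. $\square$

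In Sections 4.4–4.7 we fix such a $\theta$, put $\rho=\mathrm E\|T\theta\|$, and prove

$$R\ge c_{\mathcal X}\,\rho/(\kappa\beta_{\mathcal E}). \tag{4.6}$$

Note that $\|T\theta\|\le2\rho$. Choose $\varphi=\varphi(\theta)$ in the unit ball of $\mathcal X^*$ with $\langle\varphi,T\theta\rangle=\|T\theta\|$.

### 4.4 Resolution levels measured in information

Let $S$ be any random variable jointly distributed with $\theta$. The Donsker–Varadhan inequality and (3.2) give

$$u\cdot K\,\mathrm E(\theta\mid S)-\sigma(u)^2/2\le\mathrm{KL}\big(\mathcal L(\theta\mid S)\,\|\,\mathcal L(\theta)\big)+\log2.$$

Taking the supremum over $u$ and then the expectation,

$$\mathrm E\,|K\,\mathrm E(\theta\mid S)|_\Sigma^2\le2I(\theta;S)+2\log2. \tag{4.7}$$

In particular, $|K\cdot|_\Sigma$ is a finite Hilbertian seminorm on the span of the values of $\theta$.

Define the **deficit** of $S$ by

$$\delta(S)=\mathrm E\big\langle\varphi,\,T\theta-T\,\mathrm E(\theta\mid S)\big\rangle.$$

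It is nonnegative by Jensen's inequality. It equals $\rho$ when $S$ is constant, and it vanishes when $S$ determines $\theta$.

A **$t$-chain** is a sequence $S_0,S_1,\dots$, defined on an extension of the probability space, such that:

- each $S_j$ determines its predecessors;
- $I(\theta;S_j)\le t4^j$ for all $j$;
- some $S_J$ determines $\theta$.

Chaining with mutual information was used for upper bounds by Asadi, Abbe and Verdú (2018). Here we optimise the chain so that a little extra information at each level cannot resolve the levels.

**Lemma 4.4** *There is a 3-chain with the following property. For $1\le j\le J$, let $W_j$ be generated from $S_j$ using fresh randomness, and suppose that*

$$I(S_j;W_j\mid S_{j-1})\le4^{j-1}. \tag{4.8}$$

*Then*

$$\sum_{j=1}^J\{\delta(S_{j-1},W_j)-\delta(S_j)\}\ge\delta(S_0)-\rho/2. \tag{4.9}$$

*Proof.* Let $\Gamma(t)$ be the infimum of $\sum_{j\ge0}\delta(S_j)$ over $t$-chains. It is finite because $\theta$ has finite entropy.

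Prefixing a constant to a 4-chain produces a 1-chain. Therefore $\Gamma(1)\le\rho+\Gamma(4)$, and some $t\in\{1,2,3\}$ satisfies

$$\Gamma(t)-\Gamma(t+1)\le\rho/3.$$

Choose a $t$-chain whose total deficit is at most $\Gamma(t)+\rho/6$.

Take $W_j$ constant for $j>J$, and put $S_j'=(S_j,W_1,\dots,W_{j+1})$. Given $S_j$, the variables $W_1,\dots,W_j$ are independent of $(\theta,W_{j+1})$. Hence $\delta(S_j')=\delta(S_j,W_{j+1})$. By (4.8) and data processing,

$$I(\theta;S_j')=I(\theta;S_j)+I(\theta;W_{j+1}\mid S_j)\le(t+1)4^j.$$

So $(S_j')$ is a $(t+1)$-chain, and

$$\sum_{j\ge0}\delta(S_j')\ge\Gamma(t+1)\ge\sum_{j\ge0}\delta(S_j)-\rho/2.$$

This is (4.9). $\square$

Fix this chain, and set

$$\theta_j=\mathrm E(\theta\mid S_j),\qquad d_j=\theta_j-\theta_{j-1},\qquad \gamma_j=\mathrm E(\varphi\mid S_j)-\mathrm E(\varphi\mid S_{j-1}).$$

By (4.7) and the orthogonality of martingale differences,

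$$\mathrm E|K\theta_0|_\Sigma^2\le8,\qquad \mathrm E|Kd_j|_\Sigma^2\le8\cdot4^j. \tag{4.10}$$

**The coarsest level.** Let $g\in\mathcal F$ satisfy $\kappa|Kg|_\Sigma\le1$. By (A2) and Pinsker's inequality, the laws of $Y$ under $g$ and under $0$ are within $1/2$ in total variation. The two-point bound gives $R\ge\|Tg\|/4$. By scaling, every $g\in\mathcal F$ satisfies

$$\|Tg\|\le4\kappa R\max\{1,|Kg|_\Sigma\}.$$

Thus $\mathrm E\|T\theta_0\|\le12\kappa R$. If $12\kappa R>\rho/4$, then (4.6) already holds. We may therefore assume that $\delta(S_0)\ge\rho-\mathrm E\|T\theta_0\|\ge3\rho/4$.

**The other levels.** The $j$th term of (4.9) equals

$$\mathrm E\big\langle\varphi,\,Td_j-T\,\mathrm E(d_j\mid S_{j-1},W_j)\big\rangle.$$

The second argument is a function of $(S_j,W_j)$ and is centred given $(S_{j-1},W_j)$. We may therefore replace $\varphi$ by $\gamma_j$ and move the conditional expectation to the first argument. Whenever (4.8) holds, this gives

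$$\sum_{j=1}^J\mathrm E\big\langle\gamma_j-\mathrm E(\gamma_j\mid S_{j-1},W_j),\,Td_j\big\rangle\ge\rho/4. \tag{4.11}$$

### 4.5 Decoupling the levels

From here to the end of the proof of (4.6), $C$ and $c$ depend only on $\mathcal X$.

Write $S=S_J$. Given $S$, draw independent pairs

$$(e_j,\chi_j)\sim\mathcal L\big((d_j,\gamma_j)\mid S_{j-1}\big),\qquad 1\le j\le J,$$

and put $G=\sum_je_j$. These pairs are conditionally centred and tangent to $(d_j,\gamma_j)$. Theorem 4.2, applied in $\mathcal E$, $\mathcal X$ and $\mathcal X^*$, yields

$$\big(\mathrm E\|G\|_{\mathcal E}^4\big)^{1/4}\le2\beta_{\mathcal E},\qquad \|TG\|_{(4)}+\Big\|\sum\eta_jTe_j\Big\|_{(2)}\le C\rho,\qquad \Big\|\sum\eta_j\chi_j\Big\|_{(2)}\le C. \tag{4.12}$$

Our prior is the law of $aG$, where $a>0$ will be small. It may give a little mass to the complement of $\mathcal F$; we deal with this in Section 4.7. With $\xi$ independent of all the preceding variables, set

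$$Z_j=\xi+a\sum_{l\le j}Ke_l,\qquad Y=Z_J.$$

Fix an integer $n\ge1$. For each $l<j$, draw $n2^{j-l}$ samples from $\mathcal L(e_l\mid S,Z_{j-1})$, using fresh randomness for every draw. Let $\bar e_{j,l}$ be their average. Let $M_j$ be the collection of these samples over all $l<j$. They will prevent cancellation between levels.

Given $S$, the levels other than $e_l$ act as additional independent noise. By data processing, (A2) and (4.10), for $l\le i$,

$$I(e_l;Z_i\mid S)\le I(e_l;\,aKe_l+\xi\mid S)\le\tfrac12\kappa^2a^2\,\mathrm E|Ke_l|_\Sigma^2\le4\kappa^2a^24^l.$$

Given $(S,Z_{j-1})$, the samples in $M_j$ are mutually independent and independent of $(e_j,Z_j)$. Each sample of $e_l$ has the same joint law with $(S,Z_{j-1})$ as $e_l$ itself. Mutual information is subadditive over conditionally independent outputs. Consequently

$$\begin{aligned}I(e_j;Z_j,M_j\mid S)&\le I(e_j;Z_j\mid S)+I(M_j;Z_{j-1}\mid S)\\&\le4\kappa^2a^2\Big(4^j+\sum_{l<j}n2^{j-l}4^l\Big)\le4\kappa^2a^2(1+n)4^j.\end{aligned}$$

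This is at most $4^{j-1}$ provided that

$$16\kappa^2a^2(1+n)\le1. \tag{4.13}$$

The conditional law of $(Z_j,M_j)$ given $(S,e_j,\chi_j)$ depends only on $(S_{j-1},e_j)$. Generate $W_j$ by applying this same Markov kernel to $(S_{j-1},d_j)$. Then $(S_{j-1},d_j,\gamma_j,W_j)$ has the law of $(S_{j-1},e_j,\chi_j,(Z_j,M_j))$.

Thus (4.13) implies (4.8), and (4.11) becomes

$$\sum_j\mathrm E\langle\psi_j,Te_j\rangle\ge\rho/4,\qquad\text{where }\ \psi_j=\chi_j-\mathrm E(\chi_j\mid S,Z_j,M_j). \tag{4.14}$$

### 4.6 Adding the levels

**Lemma 4.5** *There is an integer $n$, depending only on $\mathcal X$, such that under (4.13) the variable $\Psi=\sum_j\psi_j$ satisfies*

$$\mathrm E(\Psi\mid S,Y)=0,\qquad\|\Psi\|_{(2)}\le C,\qquad\mathrm E\langle\Psi,TG\rangle\ge\rho/8.$$

*Proof.* **A reversed martingale.** Let $\mathcal H_j$ be the $\sigma$-field generated by $S$, $Y$ and the pairs $(e_l,\chi_l)$ with $l>j$. One may replace $Y$ by $Z_j$ in this definition. Let $\mathcal K_j$ be generated by $\mathcal H_j$ and the $M_i$ with $i\ge j$. Both families increase as $j$ decreases.

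Given $S$, the pairs with index above $j$ are independent of $(\chi_j,Z_j,M_j)$. For $i>j$, $M_i$ is generated from $\mathcal H_j$-measurable variables using fresh randomness. Hence

$$\psi_j=\chi_j-\mathrm E(\chi_j\mid\mathcal K_j).$$

Since $\chi_j$ is $\mathcal K_{j-1}$-measurable, $\psi_J,\dots,\psi_1$ are martingale differences. In particular, $\mathrm E(\Psi\mid S,Y)=0$. By (4.3), (4.12) and Theorem 4.2(ii),

$$\Big\|\sum\eta_j\psi_j\Big\|_{(2)}\le C,\qquad\|\Psi\|_{(2)}\le C. \tag{4.15}$$

These constants do not depend on $n$, $a$ or $J$.

**The cross terms.** The diagonal terms of $\mathrm E\langle\Psi,TG\rangle$ are covered by (4.14). For $l>j$, the variable $e_l$ is $\mathcal K_j$-measurable, so $\mathrm E\langle\psi_j,Te_l\rangle=0$.

For $l<j$, put

$$m_{j,l}=\mathrm E(e_l\mid\mathcal H_{j-1})=\mathrm E(e_l\mid S,Z_{j-1}).$$

Conditioning also on the $M_i$ with $i\ge j$ does not change this mean, and it makes $\psi_j$ measurable. Moreover, $\bar e_{j,l}$ is $\mathcal K_j$-measurable. Therefore

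$$\mathrm E\langle\psi_j,Te_l\rangle=\mathrm E\langle\psi_j,Tm_{j,l}\rangle=\mathrm E\big\langle\psi_j,T(m_{j,l}-\bar e_{j,l})\big\rangle.$$

Fix the lag $k=j-l\ge1$. Inserting random signs and using (4.15), we obtain

$$\Big|\sum_{j>k}\mathrm E\langle\psi_j,Te_{j-k}\rangle\Big|\le C\Big\|\sum_{j>k}\eta_jT(\bar e_{j,j-k}-m_{j,j-k})\Big\|_{(2)}. \tag{4.16}$$

**The sampling error.** We bound the right side by Maurey's empirical method (Pisier (1981)). The sum is the average of $n2^k$ variables

$$V_i=\sum_{j>k}\eta_jT\big(e^{(i)}_{j,j-k}-m_{j,j-k}\big),$$

where $e^{(i)}_{j,l}$ is the $i$th sample of $e_l$ in $M_j$. Given $\mathcal H_0$ and the signs, the $V_i$ are i.i.d. and centred.

Split the indices $j$ into residue classes modulo $k$, and run through each class in decreasing order. The variable $e_{j-k}$ is $\mathcal H_{j-k-1}$-measurable. Its sample is drawn from its conditional law given $\mathcal H_{j-1}$, which is the preceding $\sigma$-field along the class. So (4.3) applies within each class.

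Deleting terms does not increase the norm of a Rademacher sum. Hence (4.12) bounds the contribution of each class by $C\rho$, and $\|V_1\|_{(2)}\le Ck\rho$.

Apply (4.2) conditionally, and sum (4.16) over $k$. The cross terms total at most

$$C\rho\sum_{k\ge1}k\,(n2^k)^{1/\tau-1}\le C\rho\,n^{1/\tau-1}.$$

Since $\tau>1$, this is at most $\rho/8$ for some $n$ depending only on $\mathcal X$. $\square$

### 4.7 Proof of Theorems 3.1 and 3.2

Fix $n$ as in Lemma 4.5, and assume (4.13). Draw $G'$ from $\mathcal L(G\mid S,Y)$ using fresh randomness, and put $D=\|T(G-G')\|$.

Because $\mathrm E(\Psi\mid S,Y)=0$, we have $\mathrm E\langle\Psi,TG'\rangle=0$. Lemma 4.5 and Hölder's inequality give

$$\rho/8\le\mathrm E\langle\Psi,T(G-G')\rangle\le C\|D\|_{(2)}\le C(\mathrm ED)^{1/3}\|D\|_{(4)}^{2/3}.$$

By (4.12), $\|D\|_{(4)}\le C\rho$. Hence

$$\mathrm ED\ge c\rho. \tag{4.17}$$

Let $A$ be the event that both $aG$ and $aG'$ lie in $\mathcal F$. For any estimator $F$,

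$$aD\le\|F(Y)-T(aG)\|+\|F(Y)-T(aG')\|.$$

The pairs $(G,Y)$ and $(G',Y)$ have the same law, and $Y=K(aG)+\xi$ with $\xi$ independent of $G$. Therefore $\mathrm E(D\mathbf 1_A)\le2R/a$.

By (4.12) and Markov's inequality, $\Pr(A^c)\le2(2a\beta_{\mathcal E})^4$. Hölder's inequality then gives $\mathrm E(D\mathbf 1_{A^c})\le C\rho(a\beta_{\mathcal E})^3$. Combining these bounds with (4.17),

$$c\rho\le2R/a+C\rho\,(a\beta_{\mathcal E})^3.$$

Take $a=c'/(\kappa\beta_{\mathcal E})$, with $c'$ depending only on $\mathcal X$. Choose $c'$ so small that (4.13) holds and the last term is at most $c\rho/2$. This proves (4.6).

Since $\rho\ge z/2$, letting $z$ increase to $\Omega/C_0$ gives both the lower bound on $R$ and the inequality $\Omega\le2C_0\Phi$. Both are trivial when $\Omega=0$. Together with Section 4.2, this proves Theorem 3.2.

For Theorem 3.1, take $\mathcal E=\mathcal B^s_{\pi,r}$, $\mathcal X=L^p$ and $\kappa=1$. The space $\mathcal E$ is isometric to a subspace of $\ell_r(\ell_\pi)$, so $\beta_{\mathcal E}$ is bounded in terms of $\pi$ and $r$. The lower bound for the $p$th moment follows from Jensen's inequality. The upper bound follows by integrating (3.6). $\square$

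### 4.8 Proof of Proposition 3.3

**The model.** Fix $J\ge2$, and put $k_j=\Lambda^j$ for a large integer $\Lambda$. Consider the tree whose nodes of depth $j\le J$ are the words $(w_1,\dots,w_j)$ with letters $w_i\in\{-1,1\}^{k_i}$.

At each node $v$ of depth $j-1$, for $1\le j\le J$, we observe $Y_v=f_v+\xi_v\in\mathbb R^{k_j}$ in standard white noise. Write $k(v)=k_j$ and $a_v=|f_v|_2/\sqrt{k(v)}$.

For a leaf $w$, let $v_j$ denote its initial segment of length $j$. Let $f^w$ equal $w_j$ at $v_{j-1}$ for each $j$, and zero elsewhere. For a uniformly chosen leaf, successive conditioning gives $\mathrm E\exp(u\cdot f^w)\le e^{|u|_2^2/2}$. So $f^w$, multiplied by a random sign, satisfies (3.2).

- In case (a), let $\mathcal F=\{f:\sum_va_v^2\le J\}$ and $(Tf)_w=\sum_jw_j\cdot f_{v_{j-1}}/k_j$. Then $\Phi\ge J$.
- In case (b), the parameter is $\lambda$ with $\sum_w|\lambda_w|\le1$. The signal is $f=\sum_w\lambda_wf^w$, and the target is $(f_v/\sqrt{k(v)})_v$ in Euclidean norm. Then $\Phi\ge\sqrt J$.

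In case (b), let $b_v$ be the sum of $|\lambda_w|$ over the leaves at or below $v$. Then $a_v\le b_v\le1$, and the $b_v$ sum to at most 1 at each depth. So $\sum_va_v^2\le J$ in both cases.

**The estimator.** Call a non-leaf node **active** if $|Y_v|_2^2/k(v)>1+2/J^2$. Consider the event that $a_v\ge1/J$ at all active nodes and $a_v\le2/J$ at all inactive nodes.

By chi-square tail bounds, a given node of depth $j-1$ violates this with probability at most $\exp(-ck_j/J^4)$. There are at most $\exp(2k_j/\Lambda)$ such nodes. So the event has probability tending to one as $\Lambda\to\infty$, uniformly over the class. On this event at most $J^3$ nodes are active.

Call a node **marked** if it or one of its descendants is active. Let $P_v$ be the orthogonal projection onto the span of the letters leading from $v$ to its marked children. Estimate $f_v$ by $P_vY_v$, and substitute this in the formula for the target.

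The projections at depth $j-1$ depend only on observations at greater depths. With probability tending to one, their ranks sum to at most $J^3$. Hence $\sum_v|P_v\xi_v|_2^2/k(v)\to0$ in probability, uniformly over the class. It remains to bound the residuals $f_v-P_vf_v$ on the event above.

**Case (a).** Follow the path to a leaf $w$. The $j$th residual term vanishes whenever $v_j$ is marked. The first $j$ for which $v_j$ is unmarked contributes at most $\sqrt J$. Every later term comes from an inactive node and contributes at most $2/J$. The total is at most $\sqrt J+2$.

**Case (b).** The unmarked nodes contribute at most $(2/J)\sum_vb_v\le2$ to the squared error, where the sum is over non-leaf nodes. At a marked node, the normalised residual is at most the sum of $b_{v'}$ over its unmarked children $v'$. The subtrees rooted at these children are disjoint, so these bounds sum to at most 1. The error is therefore at most $\sqrt3$.

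The targets have norm at most $J$. Replace the estimate by zero when its norm exceeds $10J$, so that the loss is bounded. For large $\Lambda$ we then obtain $R\le\sqrt J+3$ in case (a), and $R\le2$ in case (b). Letting $J\to\infty$ proves both claims.

**Case (c).** Embed the $\ell_1$ space of case (b) isometrically in a finite-dimensional $\ell_\infty$ space, and extend $K$ and $T$ linearly. Add noise-free observations of the parameter modulo the embedded subspace. The prior of case (b) remains admissible.

The noise-free data determine a coset of the subspace. Choose any point of the unit ball in that coset and subtract it. This reduces the problem to case (b) with radius 2, so by scaling the risk is at most twice that of case (b). Hence $R\le4$, while $\Phi\ge\sqrt J$. $\square$
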